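# Three Rounds of the Maximum Gibbs Error Criterion Achieve 1 − 1/e for Every Metric Loss and Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Cuong, Lee, Ye, Chai and Chieu proved that the greedy maximum Gibbs error criterion (maxGEC) attains a $1-1/e$ fraction of the optimal policy Gibbs error. For batches, their guarantee is $1-e^{-(e-1)/e}\approx0.469$ of the best batch policy. Both results concern the 0–1 loss on labelings. We prove that, with three or more rounds of any batch size, maxGEC attains $1-1/e\approx0.632$ of the best *fully adaptive* policy with the same number of labels. This holds for every metric loss and for the $F_1$ loss, although the objective need not be adaptive submodular. For the original adaptive problem with the 0–1 loss, we prove a larger ratio that depends on the optimal value. For large budgets this ratio rises from $1-1/e$ to $1-1/e^2$, and improving it at any point is NP-hard.

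## 1 Introduction

A pool-based Bayesian active learner has a prior over the labelings of a pool and a limited number of queries. Cuong et al. [1] evaluate such a learner by its *policy Gibbs error*: the probability that its queries distinguish the true labeling from an independent draw from the prior. They prove that their greedy criterion, maxGEC, is a $(1-1/e)$-approximation in the adaptive setting [1, Theorem 4]. In the batch setting they prove a ratio of about $0.469$, against policies that use batches of the same size [1, Theorem 5].

This objective treats a labeling with one mistake like a labeling that is wrong everywhere. Cuong, Lee and Ye [2] therefore extended the objective and the criterion to general losses, such as the Hamming and $F_1$ losses. The extension is not adaptive submodular in general, so the analysis of [1] does not apply. To our knowledge, no constant-factor guarantee for this average-case criterion has been proved for either loss.

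We obtain the guarantee from a different property: *the Gibbs risk is at most twice the Bayes risk*. All metric losses have this property, and so does the $F_1$ loss. The same proof removes the penalty for batching and allows a fully adaptive competitor. The table summarizes the results for three or more rounds.

| Setting | Loss | Earlier ratio | This paper |
|---|---|---|---|
| Adaptive | any metric, or $F_1$ | none known | $1-1/e$ |
| Batch | 0–1 | $0.469$ of the best batch policy | $1-1/e$ of the best adaptive policy |
| Batch | any metric, or $F_1$ | none known | $1-1/e$ of the best adaptive policy |
| Adaptive | 0–1 | $1-1/e$ | a larger, asymptotically optimal function of the optimal value |

We also show how the ratio deteriorates when the factor two between the Gibbs and Bayes risks is relaxed, and that posterior samples suffice to run the criterion.

## 2 Preliminaries

Let $X$ be a finite pool, $\mathcal Y$ a finite label set, and $\Omega=\mathcal Y^X$ the set of labelings. A prior on probabilistic hypotheses induces a distribution $p_0$ on $\Omega$, and observing labels amounts to conditioning $p_0$ [1, supplementary Lemma 2]. We work with arbitrary distributions $p$ on $\Omega$, so noisy models are included.

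A *loss* is a symmetric function $L:\Omega\times\Omega\to[0,\infty)$ with $L(y,y)=0$. A *policy* is a tree whose internal nodes are queries and whose edges are labels. We identify each leaf with the set of labelings that reach it. A policy *separates* two labelings if they reach different leaves. Its value is

$$V_L^p(\pi)=\sum_{y,z\in\Omega}p[y]\,p[z]\,L(y,z)\,\mathbf 1(\pi\text{ separates }y\text{ and }z).\tag{1}$$

This is the average-case objective of [2]. For the 0–1 loss $L(y,z)=\mathbf 1(y\ne z)$, it equals $1-\sum_{\text{leaves }C}p[C]^2$, the policy Gibbs error of [1].

We regard a set $S\subseteq X$ as a non-adaptive policy. We write $\mathrm{OPT}_n$ for the largest value of an adaptive policy of height at most $n$, and omit $p$ when it is clear.

A loss has *Gibbs–Bayes factor* $\gamma$ if, for every distribution $q$ on $\Omega$ and every $z\in\Omega$,

$$\mathbb E_{y,y'\sim q}\,L(y,y')\le\gamma\;\mathbb E_{y\sim q}\,L(y,z),\tag{2}$$

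where $y$ and $y'$ are independent. This is a condition on the loss alone. The following examples are standard. The Euclidean nature of the $F_1$ (Dice) coefficient appears in [4].

**Proposition 1.** *Every pseudometric, every loss of the form $\|\phi(y)-\phi(z)\|^2$ with $\phi$ mapping into a Hilbert space, and the $F_1$ loss have Gibbs–Bayes factor 2. So does every nonnegative combination of these.*

*Proof.* For a pseudometric, average $L(y,y')\le L(y,z)+L(y',z)$. For a squared distance,
$$\mathbb E\|\phi(y)-\phi(y')\|^2=2\,\mathbb E\|\phi(y)-\mathbb E\phi\|^2\le2\,\mathbb E\|\phi(y)-\phi(z)\|^2.$$

Let $P_y$ be the set of positive items under $y$. The $F_1$ loss is $1-2|P_y\cap P_z|/(|P_y|+|P_z|)$, and is $0$ if both sets are empty. For $P_y\neq\emptyset$, let $\phi(y)$ be the function $(j,u)\mapsto\mathbf 1(j\in P_y)e^{-u|P_y|}$ of an item $j$ and a real $u>0$. In $L^2$ we have $\langle\phi(y),\phi(z)\rangle=|P_y\cap P_z|/(|P_y|+|P_z|)$. Map the labelings with $P_y=\emptyset$ to one further orthogonal vector of squared norm $1/2$. The $F_1$ loss is then $\|\phi(y)-\phi(z)\|^2$.

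Finally, (2) is linear in $L$. ∎

## 3 Near-optimality of the Maximum Gibbs Error Criterion

A *round* of maxGEC with batch size $s$ starts from the current posterior $p$ and $S=\emptyset$. It repeats the step

$$x^*\in\arg\max_x V_L^p(S\cup\{x\}),\qquad S\leftarrow S\cup\{x^*\}\tag{3}$$

$s$ times, and then observes the labels of $S$. Ties are broken arbitrarily. Previously selected examples have zero gain, so we may maximize over all of $X$.

Let $\pi_{\ell,s}$ be the policy that runs $\ell$ rounds. For the 0–1 loss it is Algorithm 1 of [1], and $s=1$ gives adaptive maxGEC. Our main result is the following.

**Theorem 1.** *Let $L$ have Gibbs–Bayes factor 2. For every prior and all integers $k\ge3$ and $s\ge1$,*
$$V_L(\pi_{k,s})\ \ge\ (1-1/e)\,\mathrm{OPT}_{ks}.$$
*More generally, $V_L(\pi_{\ell,s})\ge(1-e^{-\ell/k})\,\mathrm{OPT}_{ks}$ for every $\ell\ge1$.*

The utility underlying (1) is $f(S,y)=\sum_z p_0[z]L(y,z)\mathbf 1(S\text{ separates }y,z)$. It can be arbitrarily far from adaptive submodular, even for a pseudometric. Give labelings $y_1,y_2,y_3$ probabilities $\eta,\eta,1-2\eta$. Let $L(y_2,y_3)=0$, and let the other two distances be $1$. A query that separates only $y_2$ from the others has expected gain $2\eta^2$. Once another query rules out $y_3$, that gain increases to $\eta$.

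### 3.1 The Non-adaptive Setting

The main step compares one greedy batch with an adaptive policy that has $k$ times its budget.

**Theorem 2.** *Let $L$ have Gibbs–Bayes factor 2, and let $k\ge3$ and $s\geq1$ be integers. For every $p$, the set $S$ built by $s$ steps of (3) satisfies*
$$V_L^p(S)\ge(1-e^{-1/k})\,\mathrm{OPT}_{ks}.$$

The proof is in Appendix A. We follow the optimal tree along the most probable label of each query. The queries on this path form a non-adaptive competitor. The tree can gain more than this competitor only on pairs of labelings that leave the path together.

Condition (2) lets us charge the loss within such a group to pairs that have one member outside it. We choose pairs that the path separates at least twice. The usual greedy analysis counts these pairs repeatedly and discards the surplus. We use that surplus to pay for the competitor's adaptivity.

### 3.2 The Adaptive Setting

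For $s=1$ and $k\geq3$, Theorem 1 extends [1, Theorem 4] to all the losses in Proposition 1. For the 0–1 loss itself, the conclusion can be strengthened.

**Theorem 3.** *Let $L$ be the 0–1 loss and $k\ge3$. Write $\mathrm{OPT}_k=1-(1-a)^2$ with $a\in[0,1]$. Then*
$$V_L(\pi_{k,1})\ge1-(1-\theta a)^2,\qquad\text{where }\ \theta=1-\Big(1-\frac1{k+a}\Big)^k.$$
*This bound is strictly larger than $(1-1/e)\,\mathrm{OPT}_k$ whenever $\mathrm{OPT}_k>0$.*

The proof, in Appendix B, tracks the square root of the probability that two labelings remain unseparated. As $k$ grows, $\theta$ tends to $1-1/e$. When $\mathrm{OPT}_k$ is close to $1$, the ratio exceeds $0.82$ for every $k\ge3$ and approaches $1-e^{-2}\approx0.865$. The next theorem, proved in Appendix C, matches the limiting bound.

**Theorem 4.** *Fix a rational $a\in(0,1)$ and $\eta>0$. For the 0–1 loss, given a label set, an explicitly listed prior and a budget $k$, it is NP-hard to distinguish*
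$$\mathrm{OPT}_k\ge1-(1-a)^2-\eta\qquad\text{from}\qquad\mathrm{OPT}_k\le1-\big(1-(1-1/e)a\big)^2+\eta.$$

The value of a deterministic polynomial-time policy can be computed by running it on every listed labeling. Unless P = NP, no such policy improves the limiting curve of Theorem 3. Taking $a$ small and $\eta\ll a$ shows that the constant in Theorem 1 is optimal in the same sense.

Some assumption on the loss is necessary. Appendix D determines the dependence on $\gamma$, up to a constant factor, in the following range.

**Theorem 5.** *(a) If $L$ has Gibbs–Bayes factor $\gamma$, then $V_L(\pi_{k,1})\ge(1-e^{-k/(k+\gamma)})\,\mathrm{OPT}_k$ for every $k\ge1$.*

*(b) For every even $k\ge4$ and $2\le\gamma\le k^2/2$, there is an instance with binary labels and a loss of factor $\gamma$ on which $V_L(\pi_{k,1})\le(50k/\gamma)\,\mathrm{OPT}_k$.*

In this range the worst-case ratio is therefore $\Theta(\min\{1,k/\gamma\})$.

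### 3.3 The Batch Setting

A guarantee for one round extends to several rounds for any loss.

**Lemma 1.** *Let $\lambda\in[0,1]$. Suppose that, for every distribution, one round of maxGEC has value at least $\lambda\,\mathrm{OPT}_n$. Then $\ell$ rounds have value at least $(1-(1-\lambda)^\ell)\,\mathrm{OPT}_n$.*

*Proof.* Let $\pi^*$ attain $\mathrm{OPT}_n$ for the prior $p$, and let $u_i$ be the value after $i$ rounds. For each leaf $C$ of positive probability at that time, let $S_C$ be the next batch. Then

$$u_{i+1}-u_i=\sum_Cp[C]^2\,V_L^{p|C}(S_C)\ \ge\ \lambda\sum_Cp[C]^2\,V_L^{p|C}(\pi^*).\tag{4}$$

The last sum is the contribution to (1) of the pairs separated by $\pi^*$ but not by the first $i$ rounds. It is at least $\mathrm{OPT}_n-u_i$. Hence $\mathrm{OPT}_n-u_{i+1}\le(1-\lambda)(\mathrm{OPT}_n-u_i)$. ∎

*Proof of Theorem 1.* By Theorem 2, Lemma 1 applies with $n=ks$ and $\lambda=1-e^{-1/k}$. ∎

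For two rounds, Theorem 1 with $k=3$ gives $V_L(\pi_{2,s})\ge(1-e^{-2/3})\,\mathrm{OPT}_{3s}\geq0.486\,\mathrm{OPT}_{2s}$. This still improves [1, Theorem 5]. For one round, (1) is a weighted coverage function of $S$, so the classical ratio $1-1/e$ against the best set of size $s$ holds for every loss [5].

## 4 Computing maxGEC

Exact evaluation of (3) can require exponentially many terms. For a bounded loss it suffices to sample pairs of labelings, as Tosh and Dasgupta [7] do for a related criterion.

**Proposition 2.** *Under the assumptions of Theorem 1, suppose that $L\le1$. At each step, replace $V_L^p$ in (3) by its empirical version on $M$ fresh independent pairs from the current posterior. After $k$ rounds, the expected value is at least*
$$(1-1/e)\,\mathrm{OPT}_{ks}-ks\,\xi,\qquad\xi=\sqrt{\ln|X|/(2M)}.$$

*Proof.* The estimates are unbiased. By Hoeffding's lemma, the expected maximum over $x$ of the signed estimation error is at most $\xi$. Each step therefore falls short of the best step by at most $\xi$ in expectation.

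Appendix A.4 uses greediness only in the identity $v_1=g$ and in the linear recursion (11). Each of these acquires an expected error of at most $\xi$, so Theorem 2 loses at most $s\xi$. Since $\sum_Cp[C]^2\le1$, each of the $k$ applications of (4) loses at most $s\xi$. ∎

## 5 Related Work

The guarantees in [1] use the adaptive submodularity of version space reduction, due to Golovin and Krause [3], and its batch version, due to Chen and Krause [9]. The closest work on general losses is [2], from which we take the objective and the adaptive criterion. Its $1-1/e$ guarantee for general losses concerns another criterion and a worst-case objective, the total generalized version space reduction. Cuong, Ye and Lee [8] extend the guarantees of [1, 2] to misspecified priors, with the same approximation constants.

Fujii and Sakaue [11] analyze greedy policies through an adaptive submodularity ratio, which must be bounded for each application. For general adaptive submodular objectives, Esfandiari, Karbasi and Mirrokni [10] approach $1-1/e$ of the adaptive optimum in polylogarithmically many rounds. They also show that a constant number of rounds cannot give a constant ratio. Our three-round result depends on the pairwise form of (1).

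Tosh and Dasgupta [7] use the distance-weighted mass of unseparated pairs as a potential, and bound label complexity through a splitting index. Following a heavy path in an optimal decision tree is a standard technique [12, 13]. Szyfelbein [14] combines it with maximum coverage of unweighted pairs to obtain logarithmic approximations for identification. We also use the greedy recursion of Nemhauser, Wolsey and Fisher [5], and Theorem 4 is a direct reduction from Feige's theorem [6]. The main new step is the charging argument of Lemma 3.

## 6 Conclusion

With three or more rounds, maxGEC attains $1-1/e$ of the fully adaptive optimum at every batch size, provided that the Gibbs risk of the loss is at most twice its Bayes risk. For the 0–1 loss, adaptive maxGEC has an asymptotically optimal guarantee at every value of the optimum. We have not settled whether the constant of Theorem 1 holds for all these losses with fewer than three rounds.

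---

# Supplementary Material

We discard labelings of probability zero throughout. By convexity, $\int_{z-1}^z du/u\ge1/(z-\frac12)$, and hence

$$1-1/z\le e^{-1/(z-1/2)}\qquad(z>1).\tag{5}$$

## A Proof of Theorem 2

### A.1 The Majority Path

In this subsection $L$ has an arbitrary Gibbs–Bayes factor $\gamma$. Fix $p$ and a policy $\pi$ of height at most $n$, and put
$$v=V_L(\pi),\qquad g=\max_xV_L(\{x\}),\qquad W(D,Z)=\sum_{y\in D,\,z\in Z}p[y]p[z]L(y,z).$$
Apply (2) with $q=p|D$ and average over $z\sim p|Z$. For nonempty $Z$ this gives

$$W(D,D)\le\gamma\,\frac{p[D]}{p[Z]}\,W(D,Z).\tag{6}$$

For every example $x$, fix a most probable label under $p$ and call it the *majority label*. Let $A_x$ be the set of labelings that assign it to $x$, and let $B_x$ be the complement. Then

$$2W(B_x,A_x)\le V_L(\{x\})\le g.\tag{7}$$

Let $t=\max_x p[B_x]/p[A_x]$. If $t=0$, every policy has value zero, so assume $t>0$.

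Follow $\pi$ from its root, always taking the majority label. Let $S^*=\{x_1,\dots,x_{n'}\}$, with $n'\le n$, be the queried examples. Write $A_i,B_i$ for $A_{x_i},B_{x_i}$. Call $i$ a *minority index* of $y$ if $y\in B_i$.

A *cell* is a class of labelings that agree on $S^*$. Let $K=\bigcap_iA_i$, which is either a cell or empty, and define
$$\delta=\sum_{\text{cells }D\ne K}W(D,D).$$
The policy $\pi$ separates no pair in $K$. Therefore

$$v\le W(\Omega,\Omega)-W(K,K)=V_L(S^*)+\delta.\tag{8}$$

**Lemma 2.** *(a) $\delta\le\frac\gamma2(1+t)g$.*

*(b) If $\gamma=2$, then $v\le(1+1/t+\min\{t,1\})\,g$.*

*Proof.* (a) Let $G_i\subseteq B_i$ consist of the labelings whose first minority index is $i$. These sets are disjoint, and every cell other than $K$ lies in one of them. Since $p[A_i]\ge1/(1+t)$, inequality (6) gives
$$W(D,D)\le\gamma(1+t)\,p[G_i]\,W(D,A_i)$$
for each cell $D\subseteq G_i$. By (7), these cells contribute at most $\frac\gamma2(1+t)p[G_i]\,g$ in total. Now sum over $i$.

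(b) Let $x$ attain the maximum defining $t$. Let $C$ range over the label classes of $x$ other than $A_x$. Then
$$v\le W(\Omega,\Omega)=V_L(\{x\})+W(A_x,A_x)+\sum_CW(C,C).$$
By (6) and (7), $W(A_x,A_x)\le(2/t)W(A_x,B_x)\le g/t$. Each $C$ has $p[C]/p[A_x]\le\min\{t,1\}$. Applying (6) with $Z=A_x$ therefore bounds the last sum by $\min\{t,1\}\,g$. ∎

### A.2 Pairs That Are Separated Twice

For real $m\ge1$, define $U(m)=\sum_{j\ge0}(m-j)_+$, where $u_+=\max\{u,0\}$.

**Lemma 3.** *If $\gamma=2$ and $1\le m\le1/t$, then*
$$V_L(S^*)+m\delta\le\big(n+tU(m)\big)g.$$

*Proof.* Let $N(y,z)$ count the examples in $S^*$ on which $y$ and $z$ differ. Give the unordered pair $\{y,z\}$ the weight $w(y,z)=2p[y]p[z]L(y,z)$. Then

$$\Delta:=\sum_{\{y,z\}}w(y,z)\,(N(y,z)-1)_+=\sum_iV_L(\{x_i\})-V_L(S^*)\le ng-V_L(S^*).$$

It suffices to prove $m\delta\le\Delta+tU(m)g$. We treat two kinds of cells.

*Cells with one minority index.* Let $F_j$ be the set of labelings whose only minority index is $j$. Renumber the examples so that $p[F_1]\ge p[F_2]\ge\cdots$. For nonempty $F_j$, inequalities (6) and (7) give
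$$W(F_j,F_j)\le2W(F_j,F_i)\quad(i<j),\qquad W(F_j,F_j)\le2t\,W(F_j,A_j)\le tg.$$
These bounds are trivial for empty $F_j$. Since $m\le(j-1)+(m-j+1)_+$, we obtain

$$m\sum_jW(F_j,F_j)\le\sum_{i<j}2W(F_i,F_j)+tU(m)g.\tag{9}$$

The left side bounds the contribution of these cells to $m\delta$.

*Cells with at least two minority indices.* For each such cell $D$, choose two of its minority indices $i,j$, and let $Z_D=A_i\cap A_j$. Put $\varepsilon=t/(1+t)$. Every $B_x$ has probability at most $\varepsilon$, and $\varepsilon\le1/2$ because $t\le1$. Since $D\subseteq B_i\cap B_j$, inclusion–exclusion gives $p[Z_D]\ge1-2\varepsilon+p[D]$. Using $p[D]\leq\varepsilon$, we get
$$\frac{p[Z_D]}{p[D]}\ge\frac{1-2\varepsilon}{\varepsilon}+1=\frac1t\ge m.$$
By (6),

$$m\,W(D,D)\le2W(D,Z_D).\tag{10}$$

*Counting the charges.* For disjoint sets $D,Z$, the term $2W(D,Z)$ charges each unordered pair between them its weight once. We claim that (9) and all instances of (10) together charge a pair at most $(N-1)_+$ times.

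A pair charged in (9) is charged there once and has $N=2$. It is not charged in (10), since neither member has two minority indices.

A pair is charged in (10) at most twice, once by the cell of each member. If it is charged at all, its members differ at the two chosen indices, so $N\ge2$. Suppose $\{y,z\}$ is charged twice. Then there are two indices that are minority for $y$ and not for $z$, and two that are minority for $z$ and not for $y$. Hence $N\ge4$.

This proves the claim. Adding (9) and all instances of (10) gives $m\delta\le\Delta+tU(m)g$. ∎

### A.3 Choice of Constants

For integers $k\ge3$ and $s\ge1$, set
$$n=ks,\qquad\sigma=s-1,\qquad r=\frac{2k}{2k-1}\in(1,1.2],$$
$$c=n+\frac{1+r\sigma}2,\qquad m=1+r^2\sigma,\qquad\beta=\Big(1-\frac1n\Big)^\sigma,\qquad\alpha=\frac1\beta-1.$$

**Lemma 4.** *The following hold.*

1. *$\beta(1-1/c)\le e^{-1/k}$.*
2. *$\alpha c\le m-1$.*
3. *$m\le2s$ and $n+U(m)/(2s)\le c$.*
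4. *$m(1+t)+1/t\le c$ for all $t\in[\frac1{2s},\frac12]$.*

*Proof.* Since $rn=n+rs/2$, we have $c-\frac12=r(n-\frac12)$. In particular, $c\le rn$.

(1) By (5),
$$-\ln\big(\beta(1-1/c)\big)\ge\frac{\sigma+1/r}{n-1/2}=\frac{s-1/(2k)}{ks-1/2}=\frac1k.$$

(2) Both sides vanish if $\sigma=0$. Otherwise, expand $\alpha=(1+\frac1{n-1})^\sigma-1$ and use $\binom\sigma i\le\sigma(\frac{\sigma-1}2)^{i-1}$ for $i\ge1$. Summing the geometric series gives
$$\alpha\le\frac{\sigma}{n-1-(\sigma-1)/2}=\frac{\sigma}{n-s/2}=\frac{r\sigma}n.$$
Thus $\alpha c\le r^2\sigma=m-1$.

(3) The first claim follows from $r^2\le2$. The second is equivalent to $U(m)\le(1+\sigma)(1+r\sigma)$. For $\sigma=0$, both sides equal $1$.

Let $\sigma\ge1$ and $J=\lceil m\rceil$. Then $U(m)=J(m+\frac12)-J^2/2\le\frac12(m+\frac12)^2$, and
$$\tfrac12\big(m+\tfrac12\big)^2-(1+\sigma)(1+r\sigma)=\tfrac18+\big(\tfrac32r^2-r-1\big)\sigma+\big(\tfrac12r^4-r\big)\sigma^2.$$
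Both coefficients are convex in $r$. Evaluating at $r=1$ and $r=1.2$ shows that they are at most $-0.04$ and $-0.16$, respectively. The expression is therefore negative.

(4) We have $c=k+\frac12+(k+\frac r2)\sigma\ge3.5+3.6\sigma$. The function $m(1+t)+1/t$ is convex, so it suffices to check the endpoints. At $t=\frac12$ it equals $3.5+1.5r^2\sigma\le3.5+2.16\sigma$. This also settles $s=1$. For $s\ge2$, its value at $t=\frac1{2s}$ is
$$3.5+\Big(2+r^2+\frac{r^2-1}{2s}\Big)\sigma\le3.5+3.55\sigma.\qquad∎$$

### A.4 Completing the Proof

Let $\gamma=2$ and let $\pi$ be optimal, so that $v=\mathrm{OPT}_n$. Let $v_j$ be the value of the first $j$ examples selected by (3). Then $v_1=g$, and we must show that $v-v_s\le e^{-1/k}v$.

If $t>1/2$, Lemma 2(b) gives $v\le3.5g\le(k+\frac12)g$. By (5), $v-v_s\le v-g\le e^{-1/k}v$, as required.

Suppose now that $t\le1/2$. We claim that
$$v+(m-1)\delta\le cg.$$
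If $t\le\frac1{2s}$, then $m\le1/t$. Inequality (8), Lemma 3 and Lemma 4(3) give
$$v+(m-1)\delta\le V_L(S^*)+m\delta\le\big(n+tU(m)\big)g\le cg.$$
If $\frac1{2s}<t\le\frac12$, Lemma 2 and Lemma 4(4) give
$$v+(m-1)\delta\le\big(1+1/t+t+(m-1)(1+t)\big)g=\big(m(1+t)+1/t\big)g\le cg.$$
This proves the claim. With Lemma 4(2), it implies $g-\alpha\delta\ge v/c$.

Every pair separated by $S^*$ but not by the first $j$ selected examples is separated by one of the at most $n$ members of $S^*$. The greedy choice and (8) therefore give
$$v-\delta\le V_L(S^*)\le v_j+n(v_{j+1}-v_j).$$
Rearranging,

$$v-\delta-v_{j+1}\le(1-1/n)(v-\delta-v_j).\tag{11}$$

Apply (11) for $j=1,\dots,s-1$, and then use Lemma 4(1):
$$v-v_s\le\delta+\beta(v-\delta-g)=\beta(v-g+\alpha\delta)\le\beta(1-1/c)\,v\le e^{-1/k}v.\qquad∎$$

## B Proof of Theorem 3

Write $R^p(\pi)=1-V_L^p(\pi)=\sum_{\text{leaves }C}p[C]^2$. For $u\in[0,1]$, define
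$$\varepsilon(u)=\frac{1-\sqrt u}k,\qquad\psi(u)=(1-\varepsilon(u))^2+\varepsilon(u)^2.$$
Up to an additive constant, $\psi(u)$ equals $(2/k-4/k^2)\sqrt u+2u/k^2$. It is therefore increasing and concave.

**Lemma 5.** *For every $p$ and every policy $\pi$ of height at most $k$, some example $x$ satisfies $R^p(\{x\})\le\psi(R^p(\pi))$.*

*Proof.* The leaf at the end of the majority path has probability at least $1-k\max_xp[B_x]$ and at most $\sqrt{R^p(\pi)}$. Hence, for some $x$, the largest label probability $\mu$ is at most $1-\varepsilon$, where $\varepsilon=\varepsilon(R^p(\pi))$.

If $\mu\ge1/2$, then $R^p(\{x\})\le\mu^2+(1-\mu)^2\le(1-\varepsilon)^2+\varepsilon^2$. Otherwise $R^p(\{x\})\le\mu<1/2\le(1-\varepsilon)^2+\varepsilon^2$. ∎

Let $\pi^*$ be optimal and put $R^*=R^p(\pi^*)=(1-a)^2$. Let $R_i=R^p(\pi_{i,1})$, so that $R^*\le R_i\le R_0=1$ for $i\le k$.

Let $C$ range over the leaves of $\pi_{i,1}$ of positive probability. The sum $\sum_Cp[C]^2R^{p|C}(\pi^*)$ is the probability that neither policy separates a random pair, and is thus at most $R^*$. Apply Lemma 5 in each leaf, and then Jensen's inequality with weights $p[C]^2/R_i$:
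$$R_{i+1}\le\sum_Cp[C]^2\,\psi\big(R^{p|C}(\pi^*)\big)\le R_i\,\psi(R^*/R_i).$$

Put $b_i=\sqrt{R_i}$, $b^*=1-a$ and $\varepsilon=(1-b^*/b_i)/k$. Then $0\le\varepsilon\le a/k\le1/3$, so
$$\big((1-\varepsilon)^2+\varepsilon^2\big)(1+\varepsilon)^2=1-\varepsilon^2(1-2\varepsilon-2\varepsilon^2)\le1.$$
It follows that $b_{i+1}\le b_i/(1+\varepsilon)$, and hence
$$b_i-b_{i+1}\ge\frac{b_i-b^*}{k+k\varepsilon}\ge\frac{b_i-b^*}{k+a}.$$
Iterating from $b_0-b^*=a$ gives $b_k\le b^*+(1-\theta)a=1-\theta a$, which is the stated bound.

For $a>0$, the ratio of this bound to $\mathrm{OPT}_k$ is $\theta(2-\theta a)/(2-a)$, which exceeds $\theta$. If $a\le1/2$, then $\theta\ge1-1/e$ by (5). If $a>1/2$, we use $\theta\ge1-(k/(k+1))^k\ge37/64$. The ratio is nondecreasing in $\theta$ and in $a$ separately. At $(\theta,a)=(37/64,1/2)$ it exceeds $0.659>1-1/e$. ∎

## C Proof of Theorem 4

We may assume $\eta<1/2$. We use the gap form of Feige's theorem [6, Section 5]: for every fixed $\eta'>0$, given a family of subsets of $\{1,\dots,N\}$ and an integer $k$, it is NP-hard to distinguish the following cases.

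- Some $k$ of the sets cover all elements.
- Any $k$ of the sets cover at most $(1-1/e+\eta')N$ elements.

Take $\eta'=\eta/2$. By replicating all elements equally, assume $N\ge1/\eta$.

Create one example for each set, with label set $\{0,\dots,N\}$. The all-zero labeling has probability $1-a$. For each element $u$, give probability $a/N$ to the labeling that assigns $u$ to the sets containing $u$, and $0$ to the other sets.

In the first case, querying the cover separates all $N+1$ labelings. Thus
$$\mathrm{OPT}_k\ge1-(1-a)^2-a^2/N\ge1-(1-a)^2-\eta.$$

In the second case, the all-zero path of any policy of height at most $k$ has probability at least $1-(1-1/e+\eta/2)a$. The square of this number is at least $(1-(1-1/e)a)^2-\eta$. This gives the required upper bound on $\mathrm{OPT}_k$. ∎

## D Proof of Theorem 5

(a) Use the notation of Appendix A.1 with $n=k$ and an optimal $\pi$. If $t\le1$, inequality (8) and Lemma 2(a) give $v\le kg+\gamma g$.

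If $t>1$, some example has all its label classes $C$ of probability less than $1/2$. By (6), $W(C,C)\le\gamma W(C,\Omega\setminus C)$ for each class. Summing gives $v\le W(\Omega,\Omega)\le(1+\gamma)g$.

In both cases $g\ge\mathrm{OPT}_k/(k+\gamma)$. Lemma 1 with $\lambda=1/(k+\gamma)$ proves the claim.

(b) Write $k=2d$, with $d\ge2$. Take $d$ groups of $d$ *ordinary* labelings, each of weight $1$, and $k$ *decoy* labelings, each of weight $2d$. The prior is proportional to these weights, whose total is $5d^2$. The pool contains a binary indicator of each of these labelings and of each group.

Let $L=\gamma/2$ on distinct ordinary labelings in the same group, and $L=1$ on all other distinct pairs. This loss lies between the 0–1 loss and $\gamma/2$ times the 0–1 loss. By Proposition 1, it satisfies (2).

Suppose that the queries so far are fewer than $k$ decoy indicators, all answered negatively. The remaining weight $T$ satisfies $T\ge d^2+2d>3d$. Up to a common factor, the gains are:

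- $2d(T-2d)$ for an unqueried decoy indicator;
- $d(T-d)$ for a group indicator;
- $(T-d)+\frac\gamma2(d-1)$ for the indicator of an ordinary labeling.

The third is at most the second, because $\gamma/2\le d^2\le T-d$. The second is less than the first, because $T>3d$. Hence maxGEC spends all $k$ queries on decoys whenever the true labeling is ordinary. Every pair it separates has loss $1$, so $V_L(\pi_{k,1})\le1$.

Another policy queries the $d$ group indicators and then, if one is positive, the indicators of the $d$ members of that group. It separates all ordinary labelings. Therefore
$$\mathrm{OPT}_k\ge\frac\gamma2\cdot\frac{d^2(d-1)}{25d^4}\ge\frac{\gamma}{100d}=\frac\gamma{50k}.\qquad∎$$
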